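# Private Geometric Median on Networks: Excluded Minors Determine the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the differentially private (DP) geometric median on a network. Given $n$ private vertices of a public graph $G$ with edge lengths, the goal is to find a vertex minimizing the sum of the shortest-path distances to them. The standard guarantee degrades with both the diameter and the number of vertices of $G$. We show that the cost of privacy is instead governed by the minors of $G$.

Let $b$ be the largest integer such that $K_{b,2^b}$ is a minor of $G$. For every graph, with worst-case edge lengths, the sample complexity of a $(1+\alpha)$-approximation lies between $\Omega(b/(\alpha\varepsilon))$ and $\tilde O((b+1)^3/(\alpha\varepsilon))$, up to an additive and necessary iterated logarithm of the aspect ratio. In particular, it is independent of the size of the graph exactly on the classes that exclude a minor. Our algorithm runs in polynomial time. It is optimal up to logarithmic factors for planar graphs, graphs of genus $g$, and $K_h$-minor-free graphs, where the coefficient of $1/(\alpha\varepsilon)$ is $1$, $\log g$, and $h$, respectively. The main tool is a private reduction of the vertex set, which also gives size-independent bounds for clustering and for releasing all average distances.

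## 1 Introduction

A private optimizer usually pays for the size of the space it searches, even when the data occupy a small part of that space. Haghifam, Steinke, and Ullman [HSU24] asked when this cost can be avoided. For the Euclidean geometric median they obtained a multiplicative guarantee, with a sample size that grows with the square root of the dimension and only logarithmically with the a priori radius. We ask the same question in the other classical setting for this objective, facility location on a network [Hak64]. A network offers no convexity, no gradients, and no evident substitute for the dimension.

Let $G=(V,E)$ be a public connected graph with positive edge lengths, shortest-path metric $d$, and diameter at most $R$. The dataset $\mathbf X=(x_1,\dots,x_n)\in V^n$ lists the locations of $n$ individuals. We want to approximate

$$
\theta^\star\in\arg\min_{\theta\in V}F(\theta),\qquad F(\theta)\triangleq\sum_{i\in[n]}d(\theta,x_i),\qquad \mathsf{OPT}\triangleq F(\theta^\star).
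$$

**Baseline for networks.** The exponential mechanism [MT07, GLMRT10] gives

$$
F(\hat\theta)-\mathsf{OPT}=O\!\left(\frac{R\log|V|}{\varepsilon}\right).
$$

A warm-up phase in the style of [HSU24] can replace $R$ by the radius of the bulk of the data. It does not remove $\log|V|$: even in a planar graph, that ball may contain arbitrarily many well-separated candidates. This leads to our question: *which networks admit a private multiplicative approximation from a number of samples that does not depend on their size, and what plays the role of the dimension?*

| Graphs | Samples sufficient | Samples necessary |
|---|---|---|
| Planar | $1/(\alpha\varepsilon)$ | $1/(\alpha\varepsilon)$ |
| Genus $g\ge2$ | $\log g/(\alpha\varepsilon)$ | $\log g/(\alpha\varepsilon)$ |
| No $K_h$ minor | $h/(\alpha\varepsilon)$ | $h/(\alpha\varepsilon)$ |
| Any one graph $G$ | $(b(G)+1)^3/(\alpha\varepsilon)$ | $b(G)/(\alpha\varepsilon)$ |

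*Table 1: Sample complexity of a $(1+\alpha)$-approximation under $(\varepsilon,\delta)$-DP, for worst-case edge lengths. The upper bounds omit logarithmic factors and an additive $\tilde O(\log^*(R/r)/\varepsilon)$.*

### 1.1 Contributions

**Definition 1.1.** An algorithm is *$\alpha$-accurate at resolution $r$* if, on every dataset, with probability at least $0.9$,
$$F(\hat\theta)\le(1+\alpha)\mathsf{OPT}+\alpha nr.$$
We write $b(G)$ for the largest $b\ge 0$ such that the complete bipartite graph $K_{b,2^b}$ is a minor of $G$.

**Theorem 1.2 (Main result).** For every connected graph $G$ and every choice of edge lengths, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that is $\alpha$-accurate at resolution $r$ given

$$
n=\tilde O\!\left(\frac{(b(G)+1)^3}{\alpha\varepsilon}+\frac{\log^*(R/r)}{\varepsilon}\right)
$$

samples. The factor $(b(G)+1)^3$ can be replaced by $h$ if $G$ has no $K_h$ minor, and by $s^2\log(2t)$ if $G$ has no $K_{s,t}$ minor. If all edges are longer than $12r$, the guarantee is purely multiplicative.

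Conversely, if $b(G)\ge10$, $\alpha\le1/48$, and $\delta\le\varepsilon/100$, then some edge lengths with $R/r=4$ require $n=\Omega(b(G)/(\alpha\varepsilon))$.

For example, a road network with $g$ overpasses has genus at most $g$. Its sample complexity therefore grows as $\log g$, however many junctions it has.

**Private hubs.** We privately select a small set of *hubs*. Simultaneously for every vertex $y$, all but a few individuals have an almost shortest route to $y$ through a hub. Neither the number of hubs nor the number of exceptions depends on $|V|$.

**Counting distance profiles.** Once the hubs are known, a candidate matters only through its distances to them. We show that a graph with no $K_{s,t}$ minor has few such profiles, with a bound *polynomial* in $t$. The usual VC-dimension argument puts $t$ in the exponent. This improvement is what yields $\log g$ and the polynomial dependence on $b(G)$.

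**Lower bounds.** A $K_{b,2^b}$ minor forces an accurate algorithm to reveal $\Omega(b)$ independent bits. A reduction from the interior point problem shows that the $\log^*$ term is necessary even on trees.

### 1.2 Related Work

Kumar, Liu, Tian, and Yang [KLTY25] gave a nearly linear-time algorithm with the guarantee of [HSU24]. Other work treats private optimization on manifolds [RBS21, HMJG22], private evaluation of vector-valued functions [AAS26], and welfare and fairness in private facility location [FGTV26]. For general finite metrics, the bounds of Gupta et al. [GLMRT10] depend on $\log|V|$. To our knowledge, no size-independent $(1+\alpha)$-approximation was known even for weighted planar graphs.

In an *unweighted* minor-free graph, balls of a fixed radius have bounded Littlestone dimension [AA14]. Generic results [GGKM21] then give size-independent bounds for counting queries on those balls, but the bounds depend on the radius. Without privacy, size-independent coresets are known for minor-free graphs [BJKW21].

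Our ordering lemma builds on cop decompositions [And86, AGGNT14]. It combines the partition of van den Heuvel and Wood [HW18] with the buffering idea of Chang et al. [CCLMST24]. Bourneuf and Pilipczuk [BP25] proved a closely related statement for excluded cliques. The privacy analysis of hub selection follows the set cover argument of [GLMRT10]. Part 1 of Lemma 2.3 is the known argument on the VC dimension of balls [CEV07, BT15]; see also [JR24] on distance profiles. We include proofs of all three ingredients in the forms we need.

### 1.3 Notation

Neighboring datasets differ in one record, and $\varepsilon,\delta,\beta,\alpha\in(0,1]$. A graph $H$ is a *minor* of $G$ if $G$ has disjoint connected *branch sets*, one for each vertex of $H$, that are adjacent whenever the corresponding vertices are. The graph $K^*_{s,t}$ is $K_{s,t}$ with its side of size $s$ made into a clique. We write $G[W]$ for an induced subgraph. The notation $\tilde O$ hides factors polylogarithmic in $n$, $s$, $1/\varepsilon$, $1/\delta$, $1/\beta$, and $\log^*(R/r)$.

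Our upper bounds are stated under the following assumption. The algorithms are given $s$.

**Assumption 1.** One of the following holds.

- $G$ has no $K_h$ minor. Then set $s=h-1$, $t=1$, and $\kappa=h$.
- $G$ has no $K_{s,t}$ minor. Then set $\kappa=s^2\log(2t)$.

In both cases $G$ has no $K^*_{s,t}$ minor. Every graph satisfies the second case with $s=b(G)+1$ and $t=2^s$.

## 2 Private Domain Reduction

Fix a range $L$ and an accuracy $\gamma$ with $0<\gamma\le L$. This section replaces $V$ by a small, privately chosen set of candidates. The proofs are in Appendix B.

### 2.1 Step 1: A Public Ordering

For an ordered partition $C_1,\dots,C_J$ of $V$ into *clusters*, let $G_i=G[C_i\cup\dots\cup C_J]$ and define two sets.

- $Q_i$ contains the vertices joined to $C_i$ by a path in $G_i$ of length at most $2L$.
- $N_i$ contains $i$, and every $j<i$ for which some path of length at most $4L$ from $C_i$ to $C_j$ has all vertices but its last in $G_i$.

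The clusters indexed by $N_i$ block the short routes that start in $Q_i$ and leave $G_i$.

**Lemma 2.1.** If $G$ has no $K^*_{s,t}$ minor, one can compute in polynomial time an ordered partition such that:

1. any two vertices of a cluster are at distance at most $\gamma$;
2. $|N_i|\le 62s^3tL/\gamma$ for every $i$;
3. every vertex lies in at most $31s^2t\,(L/\gamma)\,(15sL/\gamma)^s$ of the sets $Q_i$.

### 2.2 Step 2: Private Selection of Hubs

The bound in item 3 is exponential in $s$, so we cannot afford composition over the sets containing a record. Algorithm 1 pays only the logarithm of that bound, because it retires a record as soon as one of its sets is selected.

> **Algorithm 1:** $\mathtt{Hubs}(\mathbf X,L,\gamma,\varepsilon,\delta)$
>
> 1. Compute the partition of Lemma 2.1 and fix a representative of each cluster. Let $c$ be the largest number of sets $Q_i$ containing one vertex.
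>> 2. Set $u=\log(6/\delta)$ and $\eta=\varepsilon/(4u)$. Set $\mu(0)=0$ and $\mu(j)=(\eta\delta/c)\,e^{\eta(j-1)}$ for $j\ge1$.
>
> 3. For $i=J,\dots,1$: let $n_i$ be the number of remaining records in $Q_i$. With probability $1-e^{-\mu(n_i)}$, *select* $i$ and remove these records.
>
> 4. Output the set $P$ of representatives of all $C_j$ with $j\in N_i$ for some selected $i$.

In this section, let $\Lambda=\log\frac{2nsL}{\gamma\beta\delta\varepsilon}$.

**Theorem 2.2.** Algorithm 1 is $(\varepsilon,\delta)$-DP. Under Assumption 1, it always has $|P|\le62ns^3tL/\gamma$. Moreover, for some $k=O(\kappa\Lambda^2/\varepsilon)$, the following holds with probability at least $1-\beta$. For every $y\in V$, all but $k$ of the records with $d(y,x_i)\le L$ satisfy

$$
\min_{p\in P}\big[d(y,p)+d(p,x_i)\big]\le d(y,x_i)+2\gamma.
$$

### 2.3 Step 3: Counting Distance Profiles

Call a set $Y$ *separated on $A$* if any two distinct $y,y'\in Y$ have $|d(y,a)-d(y',a)|>8\gamma$ for some $a\in A$.

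**Lemma 2.3.** Let $A\ne\emptyset$, let $Y$ be separated on $A$, and suppose $d(y,a)\le L$ for all $y\in Y$ and $a\in A$. Put $m=|A|(\lceil L/\gamma\rceil+1)$.

1. If $G$ has no $K_h$ minor, then $|Y|\le(m+1)^{h-1}$.
2. If $G$ has no $K_{s,t}$ minor, then $|Y|\le2\,(16\,t\,m^{s+3})^s$.

Let $Y\subseteq V$ be a public nonempty set of diameter at most $L$. The procedure $\mathtt{Reduce}(\mathbf X,Y,L,\gamma,\varepsilon,\delta)$ runs Algorithm 1, keeps the set $A$ of hubs within distance $3L$ of $Y$, and greedily computes a maximal $Y'\subseteq Y$ that is separated on $A$.

**Theorem 2.4.** $\mathtt{Reduce}$ is $(\varepsilon,\delta)$-DP and runs in polynomial time. Under Assumption 1, it always has $\log|Y'|=O(\kappa\Lambda)$. With probability at least $1-\beta$, every $y\in Y$ has a substitute $y'\in Y'$ such that

$$
d(y',x_i)\le d(y,x_i)+10\gamma
$$

for all but $k=O(\kappa\Lambda^2/\varepsilon)$ of the records with $d(y,x_i)\le L$.

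The theorem does not refer to a particular objective, so it applies beyond the median.

**Corollary 2.5.** Under Assumption 1, there are $(\varepsilon,\delta)$-DP algorithms that do the following with probability at least $1-\beta$.

1. Output $q$ centers whose $q$-median cost exceeds the optimum by $\tilde O(q\kappa R/\varepsilon)$, in time $\mathrm{poly}(n,|V|^q)$.
2. Given $n=\tilde O(\kappa^{3/2}/(\alpha^2\varepsilon))$ samples, estimate $F(y)/n$ within $\alpha R$ simultaneously for all $y\in V$.

## 3 Private Localization and Fine-tuning

We use the two-phase plan of [HSU24]. The warm-up finds a ball of radius $O(r+\mathsf{OPT}/n)$ that contains $\theta^\star$. Fine-tuning then selects a vertex from that ball.

Assume $r\le R$, and let $\mathcal S=\{2^jr:0\le j\le\lceil\log_2(R/r)\rceil\}$. Let $n_{\mathrm{IP}}=\tilde O(\log^*(R/r)/\varepsilon)$ be the sample size of the interior point algorithm in Fact A.2, on the domain $\mathcal S$, with parameters $(\varepsilon/10,\delta/15,\beta/6)$.

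> **Algorithm 2:** $\mathtt{NetworkMedian}$, for $n\ge20n_{\mathrm{IP}}$
>
> 1. Set $\varepsilon_0=\varepsilon/5$ and $\delta_0=\delta/5$. Draw a uniform permutation $\pi$ of $[n]$, and round each $d(x_i,x_{\pi(i)})$ up to $\mathcal S$.
>
> 2. Sort these values increasingly. Let $\hat\Delta$ be a private interior point of the $n_{\mathrm{IP}}$ values starting at rank $\lceil0.85n\rceil$.
>
> 3. Let $P=\mathtt{Hubs}(\mathbf X,\hat\Delta,\hat\Delta,\varepsilon_0,\delta_0)$. If $P=\emptyset$, output a fixed vertex.
>
> 4. Sample $\theta_0\in P$ with probability proportional to $\exp\big(\tfrac{\varepsilon_0}{2}\,|\{i:d(x_i,\theta_0)\le4\hat\Delta\}|\big)$.
>
> 5. Let $Y=\{y:d(y,\theta_0)\le12\hat\Delta\}$ and $Y'=\mathtt{Reduce}(\mathbf X,Y,24n\hat\Delta,\hat\Delta/n,\varepsilon_0,\delta_0)$.
>
> 6. Output $\hat\theta\in Y'$ with probability proportional to $\exp\big(-\varepsilon_0F(\hat\theta)/(48\hat\Delta)\big)$.

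**Theorem 3.1.** Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in time polynomial in $n$, $|V|$, and $\log(R/r)$. There is a universal constant $C$ such that, under Assumption 1, if

$$
n\ge\frac{C\kappa}{\alpha\varepsilon}\log^2\!\left(\frac{2ns}{\beta\delta\varepsilon}\right)+20n_{\mathrm{IP}},
$$

then $F(\hat\theta)\le(1+\alpha)\mathsf{OPT}+\alpha nr$ with probability at least $1-\beta$. If every edge is longer than $12r$, the term $\alpha nr$ can be dropped.

The proof is in Appendix C. Planar graphs have no $K_5$ minor, and graphs of genus $g$ have no $K_{3,4g+3}$ minor by Euler's formula. This gives all the upper bounds in Table 1.

## 4 Lower Bounds on the Sample Complexity

**Theorem 4.1.** Let $G$ be connected with $b(G)\ge10$. Let $n\ge4$, $\alpha\le1/48$, and $\delta\le\varepsilon/100$. There are edge lengths on $G$, with diameter at most $4$, for which any $(\varepsilon,\delta)$-DP algorithm that is $\alpha$-accurate at resolution $1$ satisfies

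$$
n>\frac{(\lfloor b(G)/2\rfloor-1)\,\lfloor1/\varepsilon\rfloor}{24\alpha}.
$$

**Theorem 4.2.** For every $D\ge1$ there is a weighted tree with diameter at most $R=1$ and all edges longer than $12r$, where $r=10^{-D}/13$, that has the following property. Any $(0.1,\,1/(50n^2))$-DP algorithm that is $1$-accurate at resolution $r$ requires $n=\Omega(\log^*(R/r))$.

The proofs are in Appendix D. Theorems 3.1 and 4.1 together prove Theorem 1.2.

The graph $K_{b,2^b}$ has no $K_{b+2}$ minor and has genus at most $b2^b$. This gives the lower bounds for large $h$ and $g$ in Table 1. The bound $\Omega(1/(\alpha\varepsilon))$ already holds on a single edge, by the standard two-point argument.

Every fixed graph is a minor of $K_{b,2^b}$ for large enough $b$. Hence $b(G)$ is bounded on a class exactly when the class excludes a minor, and we obtain a dichotomy.

**Corollary 4.3.** Fix $\alpha\le1/48$, $\varepsilon$, $\delta\le\varepsilon/100$, and $R/r\ge4$. A class of connected graphs admits $(\varepsilon,\delta)$-DP, $\alpha$-accurate algorithms with a uniformly bounded sample complexity, over all edge lengths of diameter at most $R$, if and only if it excludes some graph as a minor.

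## 5 Conclusion and Limitations

On a network, $b(G)$ plays the role that the dimension plays for the Euclidean private median. Our characterization for an individual graph is polynomial, and we do not close the gap between $b(G)$ and $b(G)^3$. It concerns worst-case edge lengths, so particular lengths may be easier. The $\log^*$ lower bound is proved for constant $\varepsilon$. Finally, $\delta>0$ is essential. Placing all records at one leaf of a star and applying a packing argument shows that pure DP needs $\Omega(\log|V|/\varepsilon)$ samples.

## A Preliminaries

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbf X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathbf X')\in E]+\delta$ for all neighbors $\mathbf X,\mathbf X'$ and all events $E$. The parameters add under adaptive composition. For datasets differing in $k$ records, they become $\big(k\varepsilon,\ \delta\sum_{j<k}e^{j\varepsilon}\big)$.

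**Fact A.1 [MT07].** Let a score on a finite set $Y$ have sensitivity $\Gamma$. Sampling with probability proportional to $\exp(\varepsilon\cdot\text{score}/(2\Gamma))$ is $\varepsilon$-DP. With probability at least $1-\beta$, the sampled score is within $(2\Gamma/\varepsilon)\log(|Y|/\beta)$ of the maximum.

**Fact A.2 (Interior point).** Given a multiset from a finite ordered domain $\mathcal S$, the task is to return an element of $\mathcal S$ between its minimum and its maximum.

1. [CLNSS23] An $(\varepsilon,\delta)$-DP algorithm succeeds with probability $1-\beta$ from $\tilde O(\log^*|\mathcal S|/\varepsilon)$ records, in time polynomial in the input size and $|\mathcal S|$.
2. [BNSV15] A $(0.1,\,1/(50n^2))$-DP algorithm that succeeds with probability $3/4$ needs $n=\Omega(\log^*|\mathcal S|)$.

**Fact A.3 [Cha07].** Let $a_{ij}\in[0,1]$, let $\pi$ be a uniform permutation, and let $W=\sum_i a_{i\pi(i)}$. Then $\Pr[|W-\mathbb EW|\ge w]\le2\exp(-w^2/(4\mathbb EW+2w))$.

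**Fact A.4 [HR10].** A family $\mathcal Q$ of averages of $[0,1]$-valued functions on a finite universe $U$ can be released under $(\varepsilon,\delta)$-DP, with error at most $\alpha$ and probability at least $1-\beta$, from $\tilde O(\sqrt{\log|U|}\,\log|\mathcal Q|/(\alpha^2\varepsilon))$ records.

## B Proofs for Section 2

### Proof of Lemma 2.1

Put $\lambda=\gamma/(2s+1)$.

**Step 1: The construction.** We assign the vertices to *regions*. A region is a union of *pieces*, and a piece consists of a *skeleton* together with vertices added later. Each assigned vertex has an *anchor* on the skeleton of its piece. Skeleton vertices are their own anchors. Regions and pieces are ordered by their time of creation.

For a component $D$ of the unassigned vertices, let $\mathcal B(D)$ be the set of regions adjacent to it. There are two kinds of steps on $D$.

*Planting.* Create a new region. Choose a root in $D$. For each region of $\mathcal B(D)$, choose a shortest path of $G[D]$ from the root to a neighbor of that region. The root and these paths form the first skeleton. While some component of the unassigned part of $D$ is adjacent to $s$ regions of $\mathcal B(D)$, build another skeleton in that component in the same way, choosing its root adjacent to an earlier skeleton of the new region. For a piece $T$, let $D_T$ be the component in which its skeleton was built.

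*Growth.* Some regions of $\mathcal B(D)$ are designated as growing. Assign every vertex of $D$ that is joined to a growing region by a path of length at most $\lambda$ whose other vertices lie in $D$. To do so, take a shortest-path forest rooted in the growing regions, and let each new vertex inherit the piece and the anchor of its root.

Begin by planting in $V$. After a step on $D$, process each remaining component $D'\subseteq D$ as follows.

- If $\mathcal B(D)\subseteq\mathcal B(D')$, plant in $D'$.
- Otherwise, perform a growth step on $D'$. The growing regions are those in $\mathcal B(D')$ that are younger than the oldest region of $\mathcal B(D)\setminus\mathcal B(D')$.

A growth step that assigns nothing is followed by a planting, so the procedure takes polynomial time. A *branch* is a sequence of successive nested components. Four properties hold.

**(P1)** A region in $\mathcal B(D')$ either belongs to $\mathcal B(D)$ or has just been planted. So along a branch, a region is adjacent from its creation until it is lost, and never again. Every vertex of $D$ ends in a region of $\mathcal B(D)$ or in a region planted inside $D$.

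**(P2)** Regions and pieces are connected. The set $\mathcal B(D)$ has at most $s$ regions, and they are pairwise adjacent. Each region has at most $t$ pieces.

Indeed, a new region is adjacent to every region of $\mathcal B(D)$. If $|\mathcal B(D)|<s$, it has one skeleton. If $|\mathcal B(D)|=s$, then $t$ skeletons would give a $K^*_{s,t}$ minor, and the stopping rule leaves each component adjacent to at most $s-1$ old regions.

**(P3)** Every vertex is joined to its anchor, inside its piece, by a path of length at most $s\lambda$.

Along a branch, a region grows only when an older region is lost. By (P1) and (P2), this happens at most $s$ times. Each neighbor of a component was assigned at an earlier step of the same branch. So tracing a vertex back to its anchor uses at most $s$ growth steps.

**(P4)** A piece $T$ lies in $D_T$. Any connected set that meets $T$ and avoids all older pieces also lies in $D_T$.

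The skeleton of $T$ lies in $D_T$, and all outside neighbors of $D_T$ belong to older pieces. Both statements follow by connectivity.

**Step 2: The clusters.** Label each skeleton vertex by the first of the at most $s$ skeleton paths that contains it, and by $\lfloor\rho/\lambda\rfloor$, where $\rho$ is its distance from the root in $G[D_T]$. A cluster consists of the vertices of one piece whose anchors have the same label. Order the clusters from the oldest piece to the youngest.

By (P3), two vertices of a cluster are joined inside their piece by a path of length at most $(2s+1)\lambda=\gamma$. This proves item 1.

Suppose the vertices of $W\subseteq D_T$ are pairwise within $9L$ in $G[D_T]$. Then the root distances of the anchors of $W\cap T$ differ by at most $9L+2s\lambda$. So the number of clusters of $T$ that meet $W$ is at most

$$
s\,(9L/\lambda+2s+2)\le31s^2L/\gamma. \tag{1}
$$

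**Step 3: The size of $N_i$.** Let $C_i$ lie in a piece $T$ of a region $H$ that was planted in $D$. Consider a path witnessing $j\in N_i$. By (P4), all its vertices but the last lie in $D$. By (P1), its last vertex lies in $H$ or in a region of $\mathcal B(D)$. There are therefore at most $(s+1)t$ choices for the piece $T'$ containing $C_j$.

Fix $T'$. The union of $T$ and all witnessing paths that end in $T'$ is connected and avoids pieces older than $T'$. It lies in $D_{T'}$ by (P4). The endpoints of these paths are thus pairwise within $8L+\gamma\le9L$ in $G[D_{T'}]$. Item 2 follows from (1).

**Step 4: The number of sets containing a vertex.** Fix $v\in V$. Call a region $H$ *visible* if some path of length at most $2L$ from $v$ to $H$ avoids all regions older than $H$.

If $v\in Q_i$, then the region of $C_i$ is visible. Moreover, by (P4), $C_i$ meets the ball of radius $2L$ about $v$ in $G[D_T]$, where $T$ is its piece. By (1) and (P2), it suffices to show that at most $(15sL/\gamma)^s$ regions are visible.

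Let $D^0\supseteq\dots\supseteq D^e$ be the branch containing $v$. Step $a$ acts on $D^a$, and $v$ is assigned at step $e$. Write $\mathcal B_a=\mathcal B(D^a)$. Fix a visible region $H$ and a witnessing path $\pi$. By (P4), $H$ was planted on this branch, at some step $a(H)$.

Set $a_0=e$. While $a_{i-1}>a(H)$, let $H_i$ be the oldest region of $\mathcal B_{a_{i-1}}$ that is not older than $H$, and let $a_i$ be its planting step. Such a region exists. Either $\pi$ leaves $D^{a_{i-1}}$ through one, or $\pi$ ends inside $D^{a_{i-1}}$, in which case $H\in\mathcal B_{a_{i-1}}$ by (P1). The sequence stops at some $l\ge0$ with $a_l=a(H)$.

We first bound $l$. Let $x(a)$ be the length of $\pi$ up to its first vertex outside $D^a$, or its full length if there is no such vertex. We claim that

$$
x(a_{i-2})<x(a_i)-\lambda\qquad(2\le i\le l-1). \tag{2}
$$

The region $H_{i+1}$ lies in $\mathcal B_{a_i}$. It is older than $H_i$, so it does not lie in $\mathcal B_{a_{i-1}}$. Let $f>a_i$ be the first index with $H_{i+1}\notin\mathcal B_f$. Step $f$ is a growth step and step $a_{i-1}$ is a planting, so $f<a_{i-1}$.

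By (P1) and the choice of $H_{i+1}$, every region of $\mathcal B_f$ that is not older than $H$ is younger than $H_{i+1}$. All such regions grow at step $f$, and $H$ is not among them. Hence $\pi$ leaves $D^f$, and it first does so through a growing region. Step $f$ then assigns every vertex of $\pi$ at a position in $[x(f)-\lambda,\,x(f))$.

Let $z$ be the first vertex of $\pi$ outside $D^{f+1}$. All earlier vertices have position less than $x(f)-\lambda$. The region of $z$ is older than $H_{i-1}$ and not older than $H$, so it is not in $\mathcal B_{a_{i-2}}$. Therefore $\pi$ leaves $D^{a_{i-2}}$ strictly before $z$. This proves (2). Since $0\le x(a)\le2L$, we obtain $l\le4L/\lambda+2$.

Finally, let $p_i\in\{0,\dots,s-1\}$ count the regions of $\mathcal B_{a_{i-1}}$ that are older than $H$. By (P1), $p_1\le\dots\le p_l$. This sequence determines $H$, because $H_i$ is the $(p_i+1)$-st oldest region of $\mathcal B_{a_{i-1}}$. A nondecreasing sequence is determined by the multiplicities of its $s$ values. So the number of visible regions is at most $(4L/\lambda+3)^s\le(15sL/\gamma)^s$. ∎

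### Proof of Theorem 2.2

**Privacy.** It suffices to analyze the set $I$ of selected indices. Write two neighboring datasets as $S+x$ and $S+x'$, and compare each with their common part $S$.

Given $I$, all the counts $n_i$ are determined by the dataset. Adding a record $x$ increases $n_i$ by one exactly at the indices with $x\in Q_i$ that are processed up to and including the first selected such index. There are at most $c$ of these indices.

First compare $S+x$ with $S$. Increasing a count decreases the probability of not selecting. By concavity, it multiplies the probability of selecting by at most $e^\eta$, unless the count rises from $0$ to $1$. Under $S+x$, the probability that some index with $x\in Q_i$ is selected at count $1$ is at most $c\mu(1)=\eta\delta$. Thus, for every event $E$,

$$
\Pr_{S+x}[E]\le e^\eta\Pr_S[E]+\eta\delta. \tag{3}
$$

Next compare $S$ with $S+x'$. Under $S$, let $W$ be the sum of $\mu(n_i)$ over the indices with $x'\in Q_i$ that are processed before the first selected such index, or over all of them if none is selected. As these indices are processed, the quantity

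$$
\mathbf 1[\text{none selected so far}]\cdot\exp\Big(\sum\mu(n_i)\Big)
$$

is a nonnegative martingale with mean one. The maximal inequality gives $\Pr_S[W>u]\le e^{-u}$.

We have $\mu(j+1)-\mu(j)\le2\eta\mu(j)+\mu(1)$ for all $j\ge0$. So every output with $W\le u$ has likelihood ratio at most $\exp(2\eta u+\eta\delta)$, and

$$
\Pr_S[E]\le e^{2\eta u+\eta}\Pr_{S+x'}[E]+e^{-u}. \tag{4}
$$

Combine (3) and (4). The total exponent is at most $4\eta u=\varepsilon$. The additive term is at most $e^\eta\delta/6+\eta\delta\le\delta$.

**Size.** Every selection removes a record, so $|I|\le n$. Now apply item 2 of Lemma 2.1.

**Utility.** Let $k=\lceil1+\eta^{-1}\log(nc^2/(\eta\delta\beta))\rceil$. By item 3 of Lemma 2.1, $\log c=O(s\Lambda+\log t)$, so $k=O(\kappa\Lambda^2/\varepsilon)$. At most $nc$ sets contain a record, and $e^{-\mu(k)}\le\beta/(nc)$. So with probability at least $1-\beta$, every unselected index has $n_i\le k$. Assume this event.

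Call $C_j$ *guarded* if $j\in N_i$ for some $i\in I$. Fix $y$, and fix a shortest path from $y$ to each record within distance $L$. If such a path meets a guarded cluster, a detour through that cluster's representative costs at most $2\gamma$.

It remains to count the other records. Let $B$ be the union of their paths, and suppose $B\neq\emptyset$. Then $B$ avoids the guarded clusters, and $G[B]$ has diameter at most $2L$. Let $i$ be the least index with $C_i\cap B\ne\emptyset$. Then $B\subseteq Q_i$, and $i\notin I$ because $C_i$ is not guarded.

Suppose $Q_{i'}$ meets $B$ for some selected $i'>i$. Walk from $C_{i'}$ to $B$ inside $G_{i'}$, and then inside $B$ toward $C_i$. This walk leaves $G_{i'}$ within total length $4L$, at a vertex of $B$. That vertex lies in a guarded cluster, a contradiction. Hence no record in $B$ has been removed when $i$ is processed, and there are at most $n_i\le k$ of them. ∎

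### Proof of Lemma 2.3

Let $\ell=\lceil L/\gamma\rceil+1$, so that $m=|A|\ell$.

**Part 1.** Consider the $m$ balls with centers in $A$ and radii $0,\gamma,\dots,(\ell-1)\gamma$. Distinct vertices of $Y$ belong to different sets of these balls. If $|Y|>(m+1)^{h-1}$, the Sauer–Shelah lemma gives $h$ balls $(a_i,r_i)$ on which every membership pattern occurs.

Put $f_i(v)=d(v,a_i)-r_i$. Let $V_i$ contain the vertices at which $i$ is the least index minimizing $f_i$. Along a shortest path to $a_i$, the function $f_i$ decreases at least as fast as every other $f_j$. The pattern $\{i\}$ shows that $V_i$ is nonempty. Hence $V_i$ is connected and contains $a_i$.

Take a vertex with pattern $\{i,j\}$. By the same monotonicity, its shortest paths to $a_i$ and to $a_j$ stay in $V_i\cup V_j$. So $V_i$ and $V_j$ are adjacent, and we obtain a $K_h$ minor.

**Part 2.** We show that either most vertices of $Y$ have short descriptions, or $G$ has a $K_{s,t}$ minor.

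For each $y\in Y$, fix a shortest path to each $a\in A$, and let $T_y$ be the union of these paths. The vertices of any path of length at most $(\ell-1)\gamma$ split into at most $\ell$ *segments* of diameter at most $\gamma$.

*Popular vertices.* Put $M=8tm^{s+1}$. Call $v$ *popular* if $v\in A$, or if at least $|Y|/M$ of the sets $T_y$ come within distance $\gamma$ of $v$. Let $Z$ be a maximal set of popular vertices with pairwise distances greater than $3\gamma$. A segment comes within $\gamma$ of at most one vertex of $Z$, and each $T_y$ consists of at most $m$ segments. Double counting gives

$$
|Z|\le Mm+|A|\le2Mm.
$$

*Trunks and exits.* On each fixed path from $y$, call the first popular vertex an *exit* of $y$. The *trunk* $B_y$ is the union of the parts of these paths strictly before their exits.

Put $r_a(y)=\gamma\lceil d(y,a)/\gamma\rceil$. Say that an exit $e$ *serves* $a$ if

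$$
d(y,e)+d(e,a)\le r_a(y).
$$

Every $a\in A$ is served by the exit on its own path. Choose an inclusion-minimal set $E_y$ of exits that together serve $A$. Call $y$ *simple* if $|E_y|\le s$.

*There are few simple vertices.* Encode each $e\in E_y$ by a vertex of $Z$ within distance $3\gamma$ of it, together with $\lfloor d(y,e)/\gamma\rfloor$. Repeat an exit if necessary so that there are exactly $s$ entries.

Suppose $y$ and $y'$ have the same code. Let $e\in E_y$ serve $a$, and let $e'$ be the corresponding exit of $y'$. Then

$$
d(y',a)\le d(y',e')+d(e',e)+d(e,a)\le d(y,e)+7\gamma+d(e,a)\le d(y,a)+8\gamma.
$$

The same holds with $y$ and $y'$ exchanged, so separation forces $y=y'$. The number of simple vertices is therefore at most $(|Z|\ell)^s\le(16tm^{s+3})^s$.

It remains to find a $K_{s,t}$ minor when at least half of $Y$ is not simple.

*Common targets.* A vertex $y$ that is not simple has at least two exits, so it is not popular. Its trunk is nonempty, connected, and adjacent to each exit. By minimality, each exit in $E_y$ serves a vertex of $A$ that no other exit in $E_y$ serves. Choose $s$ exits $e_1(y),\dots,e_s(y)$ from $E_y$, with such targets $a_1,\dots,a_s$.

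The list $(a_g,r_{a_g}(y))_{g\le s}$ takes at most $m^s$ values. So some $Y_0\subseteq Y$ with $|Y_0|\ge|Y|/(2m^s)$ shares one list $(a_g,r_g)_{g\le s}$. For $y\in Y_0$, let the *tail* $\pi_{y,g}$ be a shortest path from $e_g(y)$ to $a_g$.

*Tails with different targets are disjoint.* Suppose $\pi_{y,g}$ and $\pi_{y',g'}$ meet at $v$, where $g\ne g'$ and possibly $y=y'$. Put

$$
\tau=d(y,e_g(y))+d(e_g(y),v),\qquad \tau'=d(y',e_{g'}(y'))+d(e_{g'}(y'),v).
$$

By symmetry assume $\tau\le\tau'$. Then

$$
d(y,e_g(y))+d(e_g(y),a_{g'})\le\tau+d(v,a_{g'})\le\tau'+d(v,a_{g'})\le r_{g'}.
$$

So $e_g(y)$ serves $a_{g'}$, contradicting the choice of targets.

*Many trunks avoid each other's paths.* Let $U_y$ be the union of $T_y$ and the $s$ tails of $y$. Since $s\le|A|$, it consists of at most $2m$ segments. A segment that meets any trunk contains an unpopular vertex, and hence meets fewer than $|Y|/M$ of the sets $T_{y'}$. Thus $U_y$ meets at most $2m|Y|/M$ trunks, including $B_y$ itself.

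Join distinct $y,y'\in Y_0$ if $U_y$ meets $B_{y'}$ or $U_{y'}$ meets $B_y$. This graph has average degree at most $4m|Y|/M-2$. By Turán's theorem, it has an independent set of size at least

$$
\frac{|Y_0|\,M}{4m|Y|}\ge\frac{M}{8m^{s+1}}=t.
$$

Keep $t$ vertices of this independent set.

*The minor.* For each kept $y$, shorten $\pi_{y,g}$ to the part after its last vertex in $B_y$, if it has such a vertex. The shortened tail is adjacent to $B_y$. It still contains $a_g$, because $a_g$ is popular. Let $W_g$ be the union of the shortened tails ending at $a_g$.

The $s$ sets $W_g$ and the $t$ trunks are connected and pairwise disjoint, and every $W_g$ is adjacent to every trunk. They form a $K_{s,t}$ minor. ∎

### Proof of Theorem 2.4

Privacy follows by post-processing. If $A=\emptyset$, then $|Y'|=1$. Otherwise apply Lemma 2.3 with $4L$ in place of $L$. Theorem 2.2 gives $\log m=O(\Lambda+\log t)$. Hence $\log|Y'|=O(\kappa\Lambda)$ in both cases of Assumption 1.

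By maximality, every $y\in Y$ has some $y'\in Y'$ with $|d(y,a)-d(y',a)|\le8\gamma$ for all $a\in A$. For a nonexceptional record $x_i$ within distance $L$ of $y$, the hub $p$ given by Theorem 2.2 has $d(y,p)\le L+2\gamma\le3L$. So $p\in A$, and

$$
d(y',x_i)\le d(y',p)+d(p,x_i)\le d(y,x_i)+10\gamma.\qquad∎
$$

### Proof of Corollary 2.5

Run $\mathtt{Reduce}$ with half of the privacy budget, $Y=V$, $L=R$, and $\gamma=R/n$. Then $A=P$.

For part 1, replacing the $q$ optimal centers by their substitutes increases the cost by at most $qkR+10R$. Apply Fact A.1 to $(Y')^q$, with sensitivity $R$.

For part 2, define
$$\hat d(y,x)=\min\Big\{R,\ \min_{p\in P}\,[d(y,p)+d(p,x)]\Big\}.$$
By Theorem 2.2, $\sum_i\hat d(y,x_i)$ is within $kR+2\gamma n$ of $F(y)$ for every $y$. Rounding both arguments to $Y'$ changes $\hat d$ by at most $16\gamma$. Apply Fact A.4, with both the universe and the queries indexed by $Y'$. ∎

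## C Proofs for Section 3

### Proof of Theorem 3.1

**Privacy.** Fix $\pi$. Changing a record changes at most two rounded distances, and hence at most two elements of the multiset used in line 2. By group privacy, that line is $(\varepsilon_0,\delta_0)$-DP. Lines 3 to 5 are private by Theorem 2.2, Fact A.1, and Theorem 2.4.

In line 6, the distribution is unchanged if we replace $F(y)$ by $F(y)-F(\theta_0)$. For $y\in Y$, each record contributes a value in $[-12\hat\Delta,12\hat\Delta]$ to this difference. The sensitivity is therefore $24\hat\Delta$, on every dataset. Composing the five steps gives $(\varepsilon,\delta)$-DP. Each step takes polynomial time.

For utility, put $\Lambda=\log(2ns/(\beta\delta\varepsilon))$. We allow failure probability $\beta/6$ for the permutation and for each of the five private steps.

**The radius.** Let $p(\nu)$ be the fraction of pairs $(i,j)\in[n]^2$ with $d(x_i,x_j)\le\nu$. If some $\nu\in\mathcal S$ has $p(\nu)<0.8$, take the largest such $\nu$. By Fact A.3, except with probability $2e^{-n/1400}$, fewer than $0.85n$ rounded distances are at most $\nu$. Hence $p(\hat\Delta)\ge0.8$. In particular, some data point $y$ has at least $0.8n$ records within distance $\hat\Delta$.

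The ranks used in line 2 are at most $0.9n$. So if $\hat\Delta>r$, at least $0.1n$ of the distances $d(x_i,x_{\pi(i)})$ exceed $\hat\Delta/2$. By the triangle inequality, the sum of all these distances is at most $2\,\mathsf{OPT}$. Therefore

$$
\hat\Delta=r\qquad\text{or}\qquad\hat\Delta\le40\,\mathsf{OPT}/n. \tag{5}
$$

**The center.** For $C$ large enough, $0.8n>k$. Theorem 2.2 then gives a hub within $3\hat\Delta$ of $y$. That hub has at least $0.8n$ records within distance $4\hat\Delta$. By Fact A.1 and the bound on $|P|$, the chosen $\theta_0$ has at least $3n/4$ records within this distance.

As in [HSU24], the triangle inequality gives, with $\rho=d(\theta^\star,\theta_0)$,

$$
0\ge F(\theta^\star)-F(\theta_0)\ge\frac{3n}{4}\,(\rho-8\hat\Delta)-\frac n4\,\rho.
$$

Thus $\rho\le12\hat\Delta$, and $\theta^\star\in Y$.

**Fine-tuning.** Let $y'\in Y'$ be the substitute for $\theta^\star$ from Theorem 2.4. Note that $d(y',\theta^\star)\le24\hat\Delta$. Moving from $\theta^\star$ to $y'$ increases the cost of a record $x_i$ by at most

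- $d(\theta^\star,x_i)/n$, if $d(\theta^\star,x_i)>24n\hat\Delta$;
- $24\hat\Delta$, if $x_i$ is one of the $k$ exceptions;
- $10\hat\Delta/n$, otherwise.

Adding the error from Fact A.1,

$$
\begin{aligned}
F(\hat\theta)&\le\Big(1+\frac1n\Big)\mathsf{OPT}+\Big(24k+10+\frac{48}{\varepsilon_0}\log\frac{6|Y'|}{\beta}\Big)\hat\Delta\\
&\le\Big(1+\frac1n\Big)\mathsf{OPT}+O\Big(\frac{\kappa\Lambda^2}{\varepsilon}\Big)\hat\Delta.
\end{aligned}
$$

The first claim follows from (5) and the assumption on $n$.

For the second claim, the additive term arises only when $\hat\Delta=r$. If every edge is longer than $12r$, then in that case $Y$ is a single vertex. Since $\theta^\star\in Y$, the output is exactly optimal. ∎

## D Proofs for Section 4

### Proof of Theorem 4.1

Put $q=\min\{\lfloor b(G)/2\rfloor-1,\ n\}\ge4$ and $k=\min\{\lfloor1/\varepsilon\rfloor,\ \lfloor n/q\rfloor\}\ge1$.

**The metric.** Consider $H=K_{2q+2,\,2^q}$. Name the vertices on the first side $w$, $w'$, and $u_{j,\sigma}$ for $j\in[q]$ and $\sigma\in\{0,1\}$. Name those on the second side $y_z$ for $z\in\{0,1\}^q$. The edges from $y_z$ to $w$, $w'$, and $u_{j,z_j}$ have length $1$. All other edges have length $2$. Then $H$ has diameter at most $3$, and distinct vertices on the first side are at distance at least $2$.

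The graph $H$ is a minor of $G$. Extend its branch sets to a partition of $V$ into connected sets. Give the edges inside a part length $\zeta/|V|$, where $\zeta=\alpha/4$. Give an edge between two parts the distance between those parts in $H$. Every distance in $G$ is then at least the corresponding distance in $H$, and exceeds it by at most $\zeta$. Identify each vertex of $H$ with a fixed vertex of its part.

**The datasets.** For $z\in\{0,1\}^q$, let $\mathbf X_z$ have $k$ records at each $u_{j,z_j}$. Split the remaining $n-kq$ records as evenly as possible between $w$ and $w'$.

In $H$, the cost of $y_{z'}$ is $n+k\,\mathrm{Ham}(z,z')$, where $\mathrm{Ham}$ is the Hamming distance. The cost of any vertex on the first side is at least

$$
2k(q-1)+(n-kq-1)\ge n+kq/4.
$$

In $G$ we have $\mathsf{OPT}\le(1+\zeta)n$. So an accurate output has cost less than $n+3\alpha n$.

**The contradiction.** Suppose $\alpha n\le kq/24$. Decode an output lying in the part of $y_{z'}$ as $\hat z=z'$, and decode other outputs arbitrarily. With probability at least $0.9$, we have $\mathrm{Ham}(z,\hat z)\le q/8$. So for uniform $z$, the expected fraction $\xi$ of wrong bits is at most $1/8+0.1=0.225$.

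On the other hand, flipping one bit of $z$ changes $k\le1/\varepsilon$ records. Apply group privacy to the event $\hat z_j=z_j$, and average over $z$ and $j$. This gives

$$
1-\xi\le e\,\xi+e\,k\delta\le e\,\xi+e/100.
$$

Hence $\xi>0.26$, a contradiction. We conclude that $\alpha n>kq/24$.

If $k=\lfloor n/q\rfloor$, then $kq\ge n/2$, which would force $\alpha>1/48$. So this case is impossible, and in particular $q\ne n$. Therefore $k=\lfloor1/\varepsilon\rfloor$ and $q=\lfloor b(G)/2\rfloor-1$, which gives the stated bound. ∎

### Proof of Theorem 4.2

Take the complete $10$-ary tree of depth $D$. Give each edge between depths $j-1$ and $j$ the length $10^{-j}$.

Given an interior point instance $j_1,\dots,j_n\in[D]$, choose a uniform leaf $z$, and let $x_i$ be its ancestor at depth $j_i$. Run the median algorithm. Return the depth $\hat\jmath$ of the lowest common ancestor of its output and $z$. This reduction preserves privacy.

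Let $j_-$ and $j_+$ be the smallest and largest inputs. Using the ancestor of $z$ at depth $j_-$ as a center gives $\mathsf{OPT}\le n10^{-j_-}/9$. An accurate output therefore has cost at most

$$
2\,\mathsf{OPT}+nr<n10^{-j_-}.
$$

Every vertex outside that ancestor's subtree has cost at least $n10^{-j_-}$. So $\hat\jmath\ge j_-$ with probability at least $0.9$.

The dataset is independent of the branch that $z$ takes below depth $j_+$, so $\Pr[\hat\jmath>j_+]\le0.1$. The reduction thus finds an interior point with probability at least $0.8$. Fact A.2 gives $n=\Omega(\log^*D)=\Omega(\log^*(R/r))$. ∎
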